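# How Much Do Correlation Constraints Speed Up Branch-and-Bound for Two-Member Team-Maxmin Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, An and Subrahmanian compute a Team-Maxmin Equilibrium (TME) with a spatial branch-and-bound solver. They report large savings from adding the redundant von Stengel-Forges constraints to the McCormick relaxation. We ask whether these constraints change the rate at which the search tree grows with the additive accuracy $\epsilon$. We consider two-member teams with payoffs in $[-1,1]$, fix the bipartite graph recording which strategy variables are multiplied, and take the worst case over games with that graph. Let $\nu$ be its matching number. Without the constraints, the best tree has $\Theta(\epsilon^{-\nu})$ nodes. With them, the exponent lies between $\nu/2$ and $\nu$. When every component of the graph is complete bipartite, the size is $\Theta(\epsilon^{-\nu+s/2})$, where $s$ counts the components with two equal sides. A new branching rule attains this bound, and even exact convex hulls cannot improve it. For $k$ disjoint edges, the constraints reduce $\epsilon^{-k}$ to $\epsilon^{-k/2}$. Under the Strong Exponential Time Hypothesis, no deterministic algorithm that is polynomial in the game size has a smaller exponent for these games.

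## 1 Introduction

Zero-sum two-player Extensive-Form Games (EFGs) with perfect recall can be solved by linear programming [von Stengel, 1996]. When one side is a team whose members randomize independently, the corresponding solution concept is the Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997]. Its program contains products of the members' strategies and is hard to solve in general [Celli and Gatti, 2018].

Global solvers handle such products by spatial branch-and-bound. They split the strategy space into boxes and replace each product by its McCormick envelope on each box [McCormick, 1976]. Zhang *et al.* [2022] compare this direct approach, called NLP, with an algorithm called CNLP that adds the linear constraints of von Stengel and Forges [2008]. They show that the addition strictly shrinks the initial relaxation in games with their non-unique-path property. In their experiments, CNLP solves in under a second some games that NLP cannot solve in ten hours. However, a strictly smaller relaxation need not give an asymptotically smaller tree. This raises our question: *do the von Stengel-Forges constraints change the exponent of $1/\epsilon$, and by how much?*

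Several lines of work are close to this question. Products of linear equations with variables are known to tighten bilinear relaxations [Sherali and Alameddine, 1992; Liberti and Pantelides, 2006]. Studies of the cluster problem estimate the number of boxes near an optimizer from local growth conditions [Du and Kearfott, 1994; Kannan and Barton, 2017]. For imperfect-recall games, Bošanský *et al.* [2016] give a branch-and-bound algorithm whose error bound is linear in the grid width. Such first-order gridding costs $\epsilon^{-k}$ for $k$ separate products. Vavasis [1992] obtains the exponent $k/2$ for minimizing a quadratic objective with $k$ negative eigenvalues, by gridding its concave directions. In a TME those directions are not known in advance. They depend on the adversary's response and change from one region to another.

**Contributions.** Our results concern two-member teams, payoffs in $[-1,1]$, and a fixed product graph with matching number $\nu$. *First*, we show that NLP needs $\Theta(\epsilon^{-\nu})$ nodes in the worst case, even with ideal branching. *Second*, we give a branching rule for CNLP and bound its tree size for every product graph. The exponent drops by at least $1/2$ for each component that has a perfect matching. *Third*, we prove that the exponent never drops below $\nu/2$, and that our rule is worst-case optimal when all components are complete bipartite. *Finally*, we extend the lower bound $\nu/2$ to all deterministic algorithms that are polynomial in the game size, assuming the Strong Exponential Time Hypothesis (SETH). Table 1 lists the exponents. All proofs are in the Appendix.

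| Product graph | NLP | CNLP |
|---|---|---|
| $k$ disjoint edges | $k$ | $k/2$ |
| $K_{a,a}$ | $a$ | $a-1/2$ |
| $K_{a,b}$ with $a<b$ | $a$ | $a$ |
| any graph | $\nu$ | between $\nu/2$ and $\nu$ |

Table 1: Worst-case exponent of $1/\epsilon$ in the size of the best tree.

## 2 Preliminaries

We consider finite zero-sum EFGs with perfect recall and rational data. Players 1 and 2 form the team, and player 3 is the adversary. A leaf $z$ has team payoff $u_T(z)\in[-1,1]$ and chance probability $\rho(z)$. We contract forced moves, so that each team information set has at least two actions.

We write $\mathrm{seq}_i(\cdot)$ for the sequence of player $i$ leading to a node or information set, and $\phi$ for the empty sequence. A sequence *belongs* to the information set of its last action. A realization plan is a vector $r_i\ge0$ with $r_i(\phi)=1$ and $\sum_a r_i(\mathrm{seq}_i(I)a)=r_i(\mathrm{seq}_i(I))$ at each information set $I$ of player $i$.

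Information sets of players 1 and 2 are *connected* if some play passes through both. A pair of sequences is *relevant* if one is empty or they belong to connected sets. A *plan* is a vector $x$, indexed by relevant pairs, whose marginals $r_1=x(\cdot,\phi)$ and $r_2=x(\phi,\cdot)$ are realization plans. Its *errors* and its *value* are

$$e(\sigma,\sigma')=x(\sigma,\sigma')-r_1(\sigma)r_2(\sigma'),$$

$$F(x)=\min_{r_3}\sum_z u_T(z)\rho(z)\,r_3(\mathrm{seq}_3(z))\,x(\mathrm{seq}_1(z),\mathrm{seq}_2(z)).$$

By duality, $F(x)\ge\tau$ can be expressed by a polynomial-sized linear system. The space $\mathcal X$ consists of the error-free plans $r_1\otimes r_2$. The TME value is $v^*=\max_{\mathcal X}F$.

The von Stengel-Forges polytope $\mathcal Y$ consists of the nonnegative plans satisfying

$$\sum_a x(\mathrm{seq}_1(I)a,\sigma')=x(\mathrm{seq}_1(I),\sigma')\tag{1}$$

whenever $\sigma'$ is empty or belongs to a set connected to $I$, together with the symmetric equations for player 2. The relevance condition of Zhang *et al.* [2022] can be read as selecting only some of these equations. Our upper bound for CNLP uses all of them, and our lower bounds hold under either reading.

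A *product variable* is a probability $r_i(\sigma)$ such that $\sigma$ belongs to a set connected to one of the teammate's sets. A *box* $B$ assigns each product variable a closed subinterval of $[0,1]$. The McCormick polytope $\mathcal M(B)$ consists of the plans with marginals in $B$ that satisfy

$$\begin{aligned}e(\sigma,\sigma')&\le\min\{(r-l)(h'-r'),\,(h-r)(r'-l')\},\\-e(\sigma,\sigma')&\le\min\{(r-l)(r'-l'),\,(h-r)(h'-r')\}\end{aligned}\tag{2}$$

for each relevant pair of nonempty sequences. Here $r=r_1(\sigma)$ has interval $[l,h]$ and $r'=r_2(\sigma')$ has interval $[l',h']$. These constraints are linear in $x$, tighten as $B$ shrinks, and imply $|e(\sigma,\sigma')|\le(h-l)(h'-l')/4$.

A *tree* starts from the unit box. Each internal node splits the interval of one product variable at any point. The *bound* at $B$ is the maximum of $F$ over $\mathcal M(B)$ for NLP, and over $\mathcal M(B)\cap\mathcal Y$ for CNLP. It is $-\infty$ if that set is empty. A tree is an *$\epsilon$-certificate* if every leaf has bound at most $v^*+\epsilon$. Every run that closes the absolute optimality gap to $\epsilon$ produces one.

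## 3 The Cost of McCormick Relaxation Alone

We first identify the structure that controls the tree size. At each information set connected to one of the teammate's sets, drop one action, since its probability is determined by the flow equation. The remaining sequences at these sets form a vertex set $V$, and the relevant pairs among them form an edge set $E$. We call $G=(V,E)$ the **product graph**. We write $w_v$ for the marginal probability of a vertex, and $x_{uv}$ and $e_{uv}$ for the entry and error of an edge.

For example, a normal-form game with $a\times b$ team actions has product graph $K_{a-1,b-1}$. Suppose instead that the members meet at one of $k$ publicly observed sites and each makes one binary choice there without seeing the other's. Then $G$ consists of $k$ disjoint edges. The graph does not limit the adversary's moves or the parts of the game in which only one member plays.

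Throughout, $G$ is a fixed nonempty bipartite graph without isolated vertices, $\nu$ is its matching number, and $0<\epsilon\le1/2$. Hidden constants depend only on $G$. Let $N_{\rm NLP}(G,\epsilon)$ and $N_{\rm CNLP}(G,\epsilon)$ be the largest size, over games with product graph $G$, of a smallest $\epsilon$-certificate.

**Proposition 1.** *Every plan satisfies $|F(x)-F(r_1\otimes r_2)|\le4|E|\max_{\sigma,\sigma'}|e(\sigma,\sigma')|$. If $x\in\mathcal Y$, then $|F(x)-F(r_1\otimes r_2)|\le4|E|^2\max_{uv\in E}|e_{uv}|$.*

Within $\mathcal Y$, the errors on $E$ determine all other errors. Outside $\mathcal Y$, all errors can favor the team at once. This makes NLP slow even when every payoff is equal.

**Theorem 1.** *For every $G$, $N_{\rm NLP}(G,\epsilon)=\Theta(\epsilon^{-\nu})$.*

## 4 Branching with the von Stengel-Forges Constraints

We now give a branching rule for CNLP whose exponent is

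$$\overline\mu(G)=\min_{U\subseteq V}\Big(|U|+\sum_C\frac{|C|-1}{2}\Big),\tag{3}$$

where $C$ ranges over the vertex sets of the components of $G-U$. The Tutte-Berge formula for $\nu$ is the same expression with $\lfloor|C|/2\rfloor$ in place of $(|C|-1)/2$, so $\overline\mu\le\nu$. If $s$ components of $G$ have perfect matchings, then $\overline\mu\le\nu-s/2$: take $U$ to be a minimum vertex cover of the other components.

### 4.1 A Branching Rule

The algorithm receives a rational target $\tau$. It either finds strategies worth at least $\tau-\epsilon$ or proves that $v^*<\tau$.

Fix a minimizer $U$ in Eq.(3). Let $C_1,\dots,C_k$ be the components of $G-U$ that contain an edge, with edge sets $E_1,\dots,E_k$. Put $V'=\bigcup_iC_i$ and $E'=\bigcup_iE_i$. Let $\eta$ be the largest power of two with $\eta\le\epsilon/(8|E|^2)$.

We first split the range of each $w_u$, $u\in U$, into intervals of length $\eta$. Each of the $\eta^{-|U|}$ resulting boxes $B_0$ is processed separately, using the polytope

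$$K=\{x\in\mathcal M(B_0)\cap\mathcal Y:F(x)\ge\tau\}.$$

Call $x\in K$ *good* if $|e_{uv}|\le2\eta$ on $E'$. Edges meeting $U$ already have error at most $\eta$. By Proposition 1, the marginals of a good plan are therefore worth at least $\tau-\epsilon$. If $k=0$, it suffices to test whether $K$ is empty.

A *cell* of *shape* $t=(t_1,\dots,t_k)$ is a sub-box of $B_0$ that confines each $w_v$, $v\in C_i$, to a dyadic interval of length $t_i$. We write $t_v=t_{uv}=t_i$ for vertices and edges of $C_i$. A cell $B$ is *live* if its bound is at least $\tau$. It then has an optimal plan $x^B\in K$, with marginals $w^B$ in $B$ and errors $|e^B_{uv}|\le t_{uv}^2/4$ on $E'$.

At each live cell we search for a good plan by a Newton-type iteration. The linearized residual at a point $y\in\mathbb R^{V'}$ is

$$R_{uv}(x;y)=x_{uv}-y_uw_v-y_vw_u+y_uy_v=e_{uv}+(w_u-y_u)(w_v-y_v).\tag{4}$$

**Probe.** Let $y^0$ be the center of the cell. For $j=0,1,\dots$, put $\theta=2^{-j}$ and do the following.

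1. By linear programming, seek a plan $x^{j+1}=x\in K$ with
$$|w_v-y^j_v|\le\theta t_v\quad(v\in V'),\qquad|R_{uv}(x;y^j)|\le\eta\quad(uv\in E').\tag{5}$$
2. If there is none, the probe *fails*.
3. If $\theta^2\le\eta$, return $x^{j+1}$, which is good by Eq.(4).
4. Otherwise obtain $y^{j+1}_v$ by rounding $w^{j+1}_v$ to the nearest multiple of $\theta t_v/2$.

The probe may leave the cell. When it fails, its infeasibility certificate constrains the whole of $K$.

**Proposition 2.** *If the probe fails at a live cell $B$ of shape $t$, one can compute in polynomial time a vector $\lambda\in\mathbb R^{E'}$ such that:*

*(i) $\sum_{uv\in E'}|\lambda_{uv}|t_{uv}^2=1$ and $\|\lambda\|_1\le40/\eta$;*

*(ii) for every point $w$ of $B$ and every $x'\in K$ with $|e'_{uv}|\le t_{uv}^2$ on $E'$, the difference $\delta=w'-w$ satisfies*
$$\sum_{uv\in E'}\lambda_{uv}\delta_u\delta_v\ge-40\Big(1+\max_{v\in V'}|\delta_v|/t_v\Big).$$

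**Branching rule.** Start from $B_0$. Discard cells that are not live, and probe the others. Stop as soon as a probe returns a good plan. When a probe fails, choose $i$ maximizing $\sum_{uv\in E_i}|\lambda_{uv}|t_i^2$ and halve every variable of $C_i$.

The chosen sum is at least $1/k$. By (i), a component is therefore halved only when $t_i^2\ge\eta/(40k)$.

### 4.2 Counting the Nodes

For a single edge $uv$, inequality (ii) says that $w_v$ is nearly monotone in $w_u$ across live cells whose multipliers have the same sign. A monotone set is a graph over a diagonal, an observation due to Minty [1962]. Such cells therefore occupy one dimension instead of two.

With several components, a single multiplier may be negligible on all but one of them. However, each component was significant at the ancestor where it was last halved. Combining the multipliers of these ancestors saves one dimension in every component at once.

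**Proposition 3.** *For each $B_0$ and each shape $t$, the rule creates $O\big(\prod_it_i^{-(|C_i|-1)}\big)$ live cells of shape $t$.*

Summing over shapes gives our main upper bound. We write $|\Gamma|$ for the encoding length of the game.

**Theorem 2.** *For every game with product graph $G$ and every rational target, the rule creates $O(\epsilon^{-\overline\mu(G)})$ nodes. Hence $N_{\rm CNLP}(G,\epsilon)=O(\epsilon^{-\overline\mu(G)})$, and team strategies guaranteeing $v^*-\epsilon$ can be computed in time $\epsilon^{-\overline\mu(G)}\,\mathrm{poly}(|\Gamma|,\log(1/\epsilon))$.*

## 5 Limits of the Speed-Up

Both lower bounds start from a construction that turns concave piecewise-linear functions into games. The *mass* of an affine function is the sum of the absolute values of its coefficients, including the constant term.

**Proposition 4.** *Let $f=\sum_j\min_l\ell_{jl}$, where each $\ell_{jl}$ is a rational affine function of the $w_v$, the $x_{uv}$ with $uv\in E$, and auxiliary variables $g\in[0,1]^q$. Suppose $\ell_{jl}$ has mass at most $\pi_j$ and $\sum_j\pi_j\le\Pi$, for positive rationals $\pi_j,\Pi$. Then one can construct in polynomial time a game with product graph $G$ and $F=f/(2\Pi)$. Its team information sets are binary, and the entries of $g$ are action probabilities of player 1 that are not product variables.*

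We also use an identity for squares. For reals $c_1,\dots,c_{p+1}$, put $m_j=2^{-j}+c_{j+1}$ and $L(c)=\sum_{j=1}^p(4^{-j}+2^{1-j}c_{j+1})$. The $j$th summand equals $m_j^2-c_{j+1}^2$, so the affine function $L$ satisfies

$$L(c)=c_1^2-c_{p+1}^2+\sum_{j=1}^p(m_j^2-c_j^2).\tag{6}$$

This is a form of the folding, or sawtooth, construction [Ben-Tal and Nemirovski, 2001; Yarotsky, 2017; Beach *et al.*, 2022].

### 5.1 All Branching Rules

Let $\underline\mu(G)$ be the maximum of

$$\sum_i\min\{a_i,\;b_i,\;(a_i+b_i-1)/2\}$$

over families of vertex-disjoint subgraphs $K_{a_i,b_i}$ of $G$ with $a_i,b_i\ge1$. A maximum matching shows that $\underline\mu\ge\nu/2$.

**Theorem 3.** *For every $G$ and $\epsilon$, there is a game with product graph $G$ and size $\mathrm{polylog}(1/\epsilon)$ in which every CNLP $\epsilon$-certificate has $\Omega(\epsilon^{-\underline\mu(G)})$ leaves. This remains true if each bound is computed over the exact convex hull of the plans of $\mathcal X$ in the box.*

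**Corollary 1.** *If every component of $G$ is complete bipartite and $s$ components have equal sides, then $N_{\rm CNLP}(G,\epsilon)=\Theta(\epsilon^{-\nu+s/2})$.*

On these graphs, the von Stengel-Forges constraints save a worst-case factor of $\epsilon^{-1/2}$ for each square component, and only a constant factor for the others.

### 5.2 All Algorithms

SETH [Impagliazzo and Paturi, 2001] implies that no deterministic algorithm decides CNF satisfiability on $n$ variables in time $2^{(1-\gamma)n}$ times a polynomial in the formula length, for any $\gamma>0$. The idea of encoding many bits in one product goes back to Pardalos and Vavasis [1991] and Matsui [1996]. Eq.(6) lets each product carry about $\frac12\log_2(1/\epsilon)$ bits.

**Theorem 4.** *Fix $G$ and $0<\gamma<\nu/2$. Under SETH, no deterministic algorithm approximates $v^*$ within $\epsilon$, for all games with product graph $G$ and all $\epsilon$, in time $\epsilon^{-(\nu/2-\gamma)}\,\mathrm{poly}(|\Gamma|,\log(1/\epsilon))$.*

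For $k$ disjoint edges, $\overline\mu=k/2=\nu/2$, so this matches Theorem 2.

## 6 Conclusions

For two-member teams and a fixed product graph, the von Stengel-Forges constraints can halve the worst-case exponent of branch-and-bound, and can never do more. We determined the gain exactly when all components are complete bipartite. For other graphs our bounds can differ: on the path with four vertices they are $1$ and $3/2$. Our analysis is asymptotic in $\epsilon$, with constants that depend on $G$. We have not tested the branching rule experimentally.

## References

[Beach *et al.*, 2022] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84, 2022.

[Ben-Tal and Nemirovski, 2001] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

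[Bošanský *et al.*, 2016] B. Bošanský, J. Čermák, K. Horák, and M. Pěchouček. Computing maxmin strategies in extensive-form zero-sum games with imperfect recall. arXiv:1608.01510, 2016.

[Celli and Gatti, 2018] A. Celli and N. Gatti. Computational results for extensive-form adversarial team games. In *AAAI*, 2018.

[Du and Kearfott, 1994] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5(3), 1994.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[Kannan and Barton, 2017] R. Kannan and P. I. Barton. The cluster problem in constrained global optimization. *Journal of Global Optimization*, 69(3), 2017.

[Liberti and Pantelides, 2006] L. Liberti and C. C. Pantelides. An exact reformulation algorithm for large nonconvex NLPs involving bilinear terms. *Journal of Global Optimization*, 36, 2006.

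[Matsui, 1996] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[McCormick, 1976] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10(1), 1976.

[Minty, 1962] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[Pardalos and Vavasis, 1991] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

[Sherali and Alameddine, 1992] H. D. Sherali and A. Alameddine. A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization*, 2, 1992.

[Vavasis, 1992] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

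[von Stengel, 1996] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 1996.

[von Stengel and Forges, 2008] B. von Stengel and F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 33(4), 2008.

[von Stengel and Koller, 1997] B. von Stengel and D. Koller. Team-maxmin equilibria. *Games and Economic Behavior*, 21, 1997.

[Yarotsky, 2017] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[Zhang *et al.*, 2022] Y. Zhang, B. An, and V. S. Subrahmanian. Correlation-based algorithm for team-maxmin equilibrium in multiplayer extensive-form games. In *IJCAI*, 2022.

## Appendix: Proofs

### Proof of Proposition 1

Fix $r_3$ and a pair $(\sigma,\sigma')$. The weights $\rho(z)r_3(\mathrm{seq}_3(z))$ of the leaves with this pair of sequences sum to at most 1. Indeed, they are the probabilities of those leaves when the members use pure strategies following $\sigma$ and $\sigma'$. Hence

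$$|F(x)-F(r_1\otimes r_2)|\le\sum_{\sigma,\sigma'}|e(\sigma,\sigma')|.$$

The error vanishes if either sequence is empty. Two connected sets with $a$ and $b$ actions contribute $ab\le4(a-1)(b-1)$ pairs. There are thus at most $4|E|$ nonzero terms, which proves the first claim.

For a product variable $r_i(\sigma)$, let $A(\sigma)$ be the set of vertices belonging to the information sets along $\sigma$. Eliminating dropped actions through the flow equations gives

$$r_i(\sigma)=\alpha_0+\sum_{u\in A(\sigma)}\alpha_uw_u,\qquad\alpha_0,\alpha_u\in\{0,\pm1\}.\tag{7}$$

By perfect recall, a play through an information set passes through all of that player's earlier sets. Therefore, for every relevant pair of nonempty sequences,

$$A(\sigma)\times A(\sigma')\subseteq E.\tag{8}$$

If $x\in\mathcal Y$, both $x$ and $r_1\otimes r_2$ satisfy Eq.(1) and its symmetric version, and so does $e$. Performing the same elimination in each argument gives $e(\sigma,\sigma')=\sum_{u,v}\alpha_u\alpha'_ve_{uv}$, summed over $A(\sigma)\times A(\sigma')$. Its absolute value is at most $|E|\max_E|e_{uv}|$, which proves the second claim. ∎

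### Proof of Theorem 1

*Upper bound.* By König's theorem, $G$ has a vertex cover $U$ of size $\nu$. Call a product variable $r_i(\sigma)$ *tied* if $A(\sigma)\subseteq U$. By Eq.(8), each product has a tied factor.

In each round, halve all tied variables and discard the boxes containing no realization plans. By Eq.(7), the tied variables are affine functions of $w_U$ with bounded coefficients. Thus $O(2^{j\nu})$ boxes remain after round $j$. Stop once $2^{-j}\le\epsilon/|E|$. Every error is then at most $\epsilon/(4|E|)$, and Proposition 1 shows that every bound is at most $v^*+\epsilon$.

*Lower bound.* Give each vertex a binary information set. Chance selects a uniformly random edge, its two sets are played, and every leaf pays 1. Then $v^*=1$ and $F(x)=1+\frac1{|E|}\sum e(\sigma,\sigma')$.

The realization plans in a leaf of a certificate, if there are any, form a box of vectors $w\in[0,1]^V$. Let $\Delta_v$ be its side lengths. At its center, both action probabilities at $v$ are at least $\Delta_v/2$ from the ends of their intervals. Setting each error to its upper limit in Eq.(2) gives

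$$F\ge1+\frac1{|E|}\sum_{uv\in E}\Delta_u\Delta_v.$$

Hence $\Delta_u\Delta_v\le|E|\epsilon$ on every edge. Multiplying over a maximum matching, the box has volume at most $(|E|\epsilon)^\nu$. These boxes cover $[0,1]^V$, so there are at least $(|E|\epsilon)^{-\nu}$ leaves. ∎

### Proof of Proposition 2

Suppose the probe fails at step $j$. Put $\theta=2^{-j}$, $y=y^j$ and $x^0=x^B$. We first record two estimates.

Step $j'$ moves each coordinate of the center by at most $\frac54\,2^{-j'}t_v$. Hence every point $w$ of $B$ satisfies

$$|w_v-y_v|\le\tfrac12t_v+\tfrac52t_v=3t_v.\tag{9}$$

Next, the last plan found satisfies

$$|w^j_v-y_v|\le\theta t_v/2,\qquad|R_{uv}(x^j;y)|\le\eta+5\theta^2t_{uv}^2.\tag{10}$$

For $j=0$ this follows from the choice of $y^0$ and the bound on $e^B$. For $j\ge1$, the first inequality is the rounding error. The second follows from Eq.(4), since the previous step gives $|e^j_{uv}|\le\eta+4\theta^2t_{uv}^2$.

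The image of $K$ under the affine map $x\mapsto(R(x;y),w-y)$ misses the box described by Eq.(5). Farkas' lemma gives vectors $\lambda,\beta$, computable by linear programming, with

$$\lambda\cdot R(x;y)+\beta\cdot(w-y)>\eta\|\lambda\|_1+\theta Z\qquad\text{for all }x\in K,\tag{11}$$

where $Z=\sum_v|\beta_v|t_v$. Let $W=\sum_{uv}|\lambda_{uv}|t_{uv}^2$. Substituting $x^j$ and using Eq.(10) gives $5\theta^2W+\theta Z/2>\theta Z$, so $Z<10W$. In particular $W>0$. Rescale so that $W=1$ and $Z<10$.

Now substitute $x^B$. By Eqs.(4) and (9), $|R_{uv}(x^B;y)|\le10t_{uv}^2$. Hence $\eta\|\lambda\|_1<10+3Z<40$, which proves (i).

For (ii), let $D=\max_v|\delta_v|/t_v$ and write $w'-y=\delta+(w-y)$. Eqs.(4) and (9) give

$$|R_{uv}(x';y)-\delta_u\delta_v|\le(10+6D)t_{uv}^2,\qquad|\beta\cdot(w'-y)|\le10(D+3).$$

The left side of Eq.(11) is positive at $x'$. Therefore $\sum\lambda_{uv}\delta_u\delta_v\ge-(40+16D)$. ∎

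### Proof of Proposition 3

Let $J=\{i:t_i<1\}$. If $J$ is empty, the only cell is $B_0$. Otherwise fix a live cell $B$ of shape $t$.

*Multipliers of ancestors.* For $i\in J$, consider the ancestor of $B$ at which $C_i$ was last halved. Its shape is coordinatewise at least $t$, and its $i$th entry is $2t_i$. Let $\lambda^i$ be its multiplier, and put $\hat\lambda^i_{uv}=\lambda^i_{uv}t_{uv}^2$. Proposition 2(i) gives $\|\hat\lambda^i\|_1\le1$. The branching rule gives an edge $u_iv_i\in E_i$ with $|\hat\lambda^i_{u_iv_i}|\ge1/(4k|E|)$.

Let $B'$ be any live cell of shape $t$. Put $d_v=(w^{B'}_v-w^B_v)/t_v$ for $v\in V'$, and $D=\|d\|_\infty$. Apply Proposition 2(ii) at the ancestor, with $w=w^B$ and $x'=x^{B'}$. Since the ancestor's shape is at least $t$, we obtain

$$\sum_{uv\in E'}\hat\lambda^i_{uv}d_ud_v\ge-40(1+D).$$

*Combining them.* Let $\Lambda=\sum_{i\in J}\omega_i\hat\lambda^i$, with independent uniform weights $\omega_i\in[0,1]$, and let $\kappa=1/(16k^2|E|)$. Conditioning on all weights except $\omega_i$ shows that

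$$\Pr\big[\,|\Lambda_{u_iv_i}|<\kappa\,\big]\le8k|E|\kappa=\frac1{2k}.$$

We can therefore fix weights, depending only on $B$, such that $|\Lambda_{u_iv_i}|\ge\kappa$ for all $i\in J$. Then $\|\Lambda\|_1\le k$ and, for every $B'$,

$$\sum_{uv\in E'}\Lambda_{uv}d_ud_v\ge-40k(1+D).\tag{12}$$

*Labels.* Let $\chi_i$ be the sign of $\Lambda_{u_iv_i}$, and let $[n_vt_v,(n_v+1)t_v]$ be the interval of $w_v$ in $B$. The *label* of $B$ records:

- the edge $u_iv_i$, the sign $\chi_i$ and the integer $n_{u_i}+\chi_in_{v_i}$, for each $i\in J$;
- the integer $n_v$, for each other vertex of $V'$.

There are $O\big(\prod_it_i^{-(|C_i|-1)}\big)$ labels. It remains to show that each label is shared by $O(1)$ live cells.

Suppose $B'$ has the same label as $B$. Then $|d_{u_i}+\chi_id_{v_i}|\le2$ for $i\in J$, and $|d_v|\le1$ for the other vertices. The first inequality gives

$$\Lambda_{u_iv_i}d_{u_i}d_{v_i}\le-\kappa d_{u_i}^2+2|\Lambda_{u_iv_i}|D.$$

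Each component has at most one selected edge, so every unselected edge has an endpoint with $|d_v|\le1$. Such an edge contributes at most $|\Lambda_{uv}|D$ to Eq.(12). Writing $D_0=\max_{i\in J}|d_{u_i}|$, we get

$$\kappa D_0^2\le2kD+40k(1+D),\qquad D\le D_0+2.$$

These inequalities force $D=O(1)$. Thus $B'$ lies within a bounded number of grid positions of $B$. Distinct cells of the same shape in the tree have disjoint interiors, so there are $O(1)$ such cells. ∎

### Proof of Theorem 2

Each $t_i$ that occurs is a power of two and is at least $\frac12\sqrt{\eta/(40k)}$. Since $|C_i|\ge2$, summing Proposition 3 over shapes gives a product of geometric series. Each $B_0$ therefore contains $O(\eta^{-\sum_i(|C_i|-1)/2})$ live cells. Each live cell causes $O(1)$ splits, and there are $\eta^{-|U|}$ boxes $B_0$. The total is $O(\epsilon^{-\overline\mu})$ nodes, whether or not the run stops early.

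To obtain a certificate, run the rule with accuracy $\epsilon/2$ and a rational target $\tau\in(v^*+\epsilon/2,v^*+\epsilon]$. No good plan exists, so every leaf ends with a bound below $\tau$.

To compute strategies, bisect on $\tau\in[-1,1]$ with accuracy $\epsilon/2$. Raise the lower end when a good plan is found, and lower the upper end otherwise. The upper end is always at least $v^*$. We always hold strategies worth at least the lower end minus $\epsilon/2$, starting from arbitrary ones. Stop when the ends differ by at most $\epsilon/2$.

There are $O(\log(1/\epsilon))$ runs, and each probe solves $O(\log(1/\epsilon))$ linear programs. The targets, interval endpoints and centers have $O(\log(1/\epsilon))$ bits. This gives the stated time. ∎

### Proof of Proposition 4

Create a yes/no information set for each vertex of $G$, owned by the member on that side of the bipartition. Create one more set of player 1 for each auxiliary variable. Each variable is the probability of "yes" at its set. A member learns only which of its sets is being played.

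Chance selects $j$ with probability $\pi_j/(2\Pi)$. The adversary observes $j$ and selects $l$. Chance then selects a term of $\ell_{jl}$, with probability equal to its absolute coefficient divided by $\pi_j$. With the leftover probability, the game ends with payoff 0. The zero, one or two sets in the selected term are played. The payoff is the sign of the coefficient if all answers are "yes", and 0 otherwise.

With the remaining probability at the root, chance selects a uniformly random edge of $G$. Its two sets are played and the payoff is 0. This makes the product graph exactly $G$. Every player moves at most once, so the game has perfect recall. The adversary minimizes separately for each $j$, which gives $F=f/(2\Pi)$. ∎

### Proof of Theorem 3 and Corollary 1

*Approximating a square.* Take the least $p$ with $4^{-p}\le\epsilon$. On the domain $|c_j|\le2^{1-j}$ for $1\le j\le p+1$, define

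$$\Phi(c)=L(c)+\sum_{j=1}^p2^{2-j}\max\{0,\;c_j-m_j,\;-c_j-m_j\}.$$

On this domain $m_j\ge0$ and $m_j+|c_j|\le2^{2-j}$. Eq.(6) therefore gives $\Phi(c)\ge c_1^2-\epsilon$. For every $c_1\in[-1,1]$, the *folded* choice $c_{j+1}=|c_j|-2^{-j}$ stays in the domain and gives $\Phi(c)\le c_1^2$.

*The game.* Take subgraphs attaining $\underline\mu$, with sides $P_i,Q_i$ of sizes $a_i,b_i$. Let $\xi_i$ and $\zeta_i$ be the averages of $w$ over $P_i$ and $Q_i$. Let $X_i$ be the average of $x_{uv}$ over $P_i\times Q_i$. Put

$$f=\sum_i\big(X_i-\Phi(c^i)\big),\qquad c^i_1=\frac{\xi_i+\zeta_i}2,\qquad c^i_j=2^{1-j}(2g_{ij}-1)\quad(j\ge2).$$

The terms of level $j$ in $\Phi$ have mass $O(4^{-j})$, so Proposition 4 applies with $\Pi=O(1)$. On $\mathcal X$ we have $X_i=\xi_i\zeta_i\le(c^i_1)^2$, so $f\le|V|\epsilon$. Hence $f\le(|V|+2\Pi)\epsilon$ on the convex hull of the error-free plans in any leaf of a certificate. The CNLP relaxation contains this hull, so it suffices to treat the hull.

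*Each leaf is small.* Let $H$ be the set of $w\in[0,1]^V$ with $\xi_i=\zeta_i$ for all $i$ and $w_v=0$ outside the chosen subgraphs. It has positive volume in dimension $\sum_i(a_i+b_i-1)$. A leaf restricts $w$ to a box and does not restrict $g$. If it meets $H$, the intersection is a product of polytopes $D_i$, one for each subgraph.

Let $\Delta_i$ be the largest width of $D_i$ along a coordinate of $P_i$, attained at $u_i$. Define $\Delta'_i$ and $v_i$ likewise for $Q_i$. In each $D_i$, average four points that minimize and maximize $w_{u_i}$ and $w_{v_i}$. This gives a point $w^0\in H$. Let $d$ have entries $\Delta_i/4$ at $u_i$, $\Delta'_i/4$ at $v_i$, and 0 elsewhere. Both $w^0+d$ and $w^0-d$ lie in the leaf.

Give both profiles the auxiliary values that are folded for $w^0$, and average their two error-free plans. The average has marginals $w^0$ and

$$X_i=(c^i_1)^2+\frac{\Delta_i\Delta'_i}{16a_ib_i}.$$

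Its value satisfies $f\ge\sum_i\Delta_i\Delta'_i/(16a_ib_i)$. Hence $\Delta_i\Delta'_i=O(\epsilon)$ for every $i$.

Every coordinate of $P_i\cup Q_i$ appears in the equation $\xi_i=\zeta_i$. Deleting any one coordinate thus changes volumes in this hyperplane by a constant factor. It follows that

$$\mathrm{vol}(D_i)=O\Big(\min\big\{\Delta_i^{a_i-1}(\Delta'_i)^{b_i},\;\Delta_i^{a_i}(\Delta'_i)^{b_i-1}\big\}\Big).$$

If $a_i\ne b_i$, this is $O(\epsilon^{\min\{a_i,b_i\}})$, because both widths are at most 1. If $a_i=b_i$, the geometric mean of the two terms gives $O(\epsilon^{a_i-1/2})$. Each leaf therefore covers volume $O(\epsilon^{\underline\mu})$ of $H$, which proves the theorem.

For the corollary, the components themselves give $\underline\mu\ge\nu-s/2$. Taking $U$ to be the union of the smaller sides of the non-square components gives $\overline\mu\le\nu-s/2$. Apply Theorems 2 and 3. ∎

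### Proof of Theorem 4

Pad a CNF formula to $n=\nu p$ variables, indexed by pairs $(i,j)$ with $1\le i\le\nu$ and $1\le j\le p$. We may assume that no clause repeats a variable. Let $u_iv_i$ be the edges of a maximum matching. Define

$$c^i_1=w_{u_i}+w_{v_i}-1,\qquad c^i_j=2g_{ij}-1\quad(2\le j\le p),\qquad c^i_{p+1}=0,$$

and $m^i_j=2^{-j}+c^i_{j+1}$. The positive literal of variable $(i,j)$ has *score* $m^i_j+c^i_j$, and the negative literal has score $m^i_j-c^i_j$. Let $f$ be the minimum of the following affine functions:

- (a) the score of each of the $2n$ literals;
- (b) $4x_{u_iv_i}-2w_{u_i}-2w_{v_i}+1-L(c^i)$, for each $i$;
- (c) the total score of each clause, minus $2^{1-p}$.

Proposition 4 gives a polynomial-sized game with $\Pi=O(n)$. On $\mathcal X$, Eq.(6) shows that function (b) equals

$$-(w_{u_i}-w_{v_i})^2-\sum_{j=1}^p\big((m^i_j)^2-(c^i_j)^2\big).\tag{13}$$

*Completeness.* Given a satisfying assignment, work downward from $j=p$. Set $c^i_j=m^i_j$ for a true variable and $c^i_j=-m^i_j$ for a false one. By induction, $|c^i_{j+1}|\le2^{-j}-2^{-p}$, so $m^i_j\ge2^{-p}$. Set $w_{u_i}=w_{v_i}=(1+c^i_1)/2$. All scores are nonnegative, expression (13) vanishes, and each true literal scores at least $2^{1-p}$. Hence $v^*\ge0$.

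*Soundness.* Let $\delta=4^{-p}/(16np)$, and suppose $f\ge-\delta$ at some point of $\mathcal X$. We omit the superscript $i$.

By (a), $|c_j|\le m_j+\delta$. Induction gives $|c_{j+1}|\le2^{-j}-2^{-p}+(p-j)\delta$, so $m_j\ge2^{-p-1}$. Since $m_j+|c_j|\le3$, each term $m_j^2-c_j^2$ is at least $-3\delta$. By (b) and Eq.(13), these terms sum to at most $\delta$. Each is therefore at most $3p\delta$, and

$$m_j-|c_j|\le6p\,2^p\delta.$$

Declare a variable true exactly when its $c_j$ is positive. A false literal then scores $m_j-|c_j|$. An unsatisfied clause would score at most $6np\,2^p\delta=\frac38\,2^{-p}$, making (c) smaller than $-\delta$. So the assignment satisfies the formula.

An unsatisfiable formula thus gives $v^*<-\delta/(2\Pi)$, and accuracy $\epsilon=\delta/(8\Pi)$ separates the two cases. Since $1/\epsilon=O(n^34^p)$, the assumed algorithm would decide satisfiability in time $2^{(1-2\gamma/\nu)n}$ times a polynomial in the formula length. This contradicts SETH. ∎
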